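# Exact Worst-Case Conservativeness of Stability Certificates Based on the Network's DW Shell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric stability certificates for multi-converter systems describe the network by its Davis-Wielandt (DW) shell and hold for every positive definite network matrix with that shell. This paper determines how far such certificates can be improved, for a uniform R/X ratio and in the worst case over stable converter models. The benchmark is the grid strength above which the given converters are stable on all physical networks, of any size, topology and capacity ratios. Let $\kappa>1$ be the condition number of the network. If $\kappa<2+\sqrt3$, a scaled $x$-$z$ graph condition demands at most $(1+\sqrt3)/(2+\sqrt3-\kappa)$ times the benchmark, and no certificate of this kind guarantees a smaller factor. If $\kappa\ge2+\sqrt3$, none guarantees a finite factor. The exact factor is also obtained for agents with $m\times m$ transfer matrices, for every $m\ge2$.

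## 1. Introduction

Power systems contain too many converters, of too many designs, for each combination to be studied separately. Decentralized certificates instead test each converter against a short description of the network. Such tests may demand a stronger grid than stability requires, so it matters how much of the excess a better test could remove.

Huang et al. (2024) gave decentralized gain and phase conditions. Huang et al. (2025) added the separation of $x$-$z$ graphs, which are projections of DW shells, building on Lestas (2012) and Zhang et al. (2025). Later work covers variable operating points (Leng et al., 2026) and a decentralized form of DW shell separation (Huang et al., 2026). Two recent papers address the remaining conservativeness. Gorbunov et al. (2026) optimize multipliers by semidefinite programming and estimate the distance to the true plug-and-play boundary by sampling. Peng and Liu (2026) formalize the limits caused by missing information, and show that the network spectrum does not determine stability because it omits where the devices are placed.

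However, we know of no sharp bound on this conservativeness. This paper proves one for the model of Huang et al. (2025). Our benchmark already assumes the worst placement and topology, so the loss differs from the one found by Peng and Liu. It arises because the DW shell does not record that line susceptances are positive. For $m\times m$ agents ($m=2$ for converters), we show that the loss is governed by the constant $\sqrt{2m-1}$. The upper bound converts any failure of a scaled $x$-$z$ graph condition into a physical network that is not stable. The matching lower bound applies to every certificate that is valid for all positive definite networks with a given shell, even if it knows the converter models completely. The extremal models are stable real-rational matrices constructed for this purpose, and are not derived from a particular control scheme.

## 2. Preliminaries

The **DW shell** and the **$x$-$z$ graph** of $A\in\mathbb C^{n\times n}$ are

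$$DW(A)=\{(v^*Av,\|Av\|^2):\|v\|=1\},\qquad P(A)=\{(\Re (v^*Av),\|Av\|^2):\|v\|=1\}.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. The set $\overline{\mathbb C}_+$ is the closed right half-plane together with $\infty$, and $\mathcal{RH}_\infty$ denotes the real-rational, proper, stable functions. Three known facts are needed.

a) If $A$ is Hermitian, then $DW(A)$ is the polygon with vertices $(\lambda,\lambda^2)$, where $\lambda$ runs over the eigenvalues. Knowing the shell is therefore the same as knowing the set of eigenvalues.

b) Let $\Delta_0$ be a linear map from a subspace of $\mathbb C^n$ into $\mathbb C^n$, with norm at most $r$ and with $u^*\Delta_0v=(\Delta_0u)^*v$ on that subspace. Then $\Delta_0$ extends to a Hermitian $n\times n$ matrix of norm at most $r$ (Krein, 1947).

c) A real symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

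## 3. Modeling of Networks and Certificates

With a uniform R/X ratio, the system in Huang et al. (2025) is the feedback loop of ${\rm diag}\{G_1(s),\dots,G_N(s)\}$ and $H=(L\otimes I_m)^{-1}$, where $m=2$ and

$$L={\bf S}^{-1/2}{\bf B}_{\rm r}{\bf S}^{-1/2}.\tag{1}$$

Here ${\bf B}_{\rm r}$ is the Kron-reduced grounded Laplacian and ${\bf S}$ is the diagonal matrix of capacity ratios. Each $G_i\in\mathcal{RH}_\infty^{m\times m}$ includes the line dynamics and the converter's steady-state angle. We allow any $m\ge2$.

A **network** is any real symmetric positive definite matrix $L$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Its generalized short-circuit ratio (gSCR) is $\lambda_1$, and its condition number is $\kappa=\lambda_N/\lambda_1$.

A network is **physical** if its off-diagonal entries are nonpositive. These are exactly the matrices (1). Indeed, if $L$ is physical, then $u=L^{-1}\mathbf 1$ is positive by c). With ${\bf S}={\rm diag}(u_i^2)$, the matrix ${\bf S}^{1/2}L{\bf S}^{1/2}$ has row sums $u_i>0$ and is a grounded Laplacian.

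Given converters $G_1,\dots,G_n$ and a Hermitian $K\in\mathbb C^{n\times n}$, a **mode** at $s$ is a nonzero $V\in\mathbb C^{n\times m}$ whose rows $v_i^{\mathsf T}$ satisfy

$$\sum_{l}K_{il}v_l+G_i(s)v_i=0,\qquad i=1,\dots,n.\tag{2}$$

The closed loop on a network is stable if and only if it has no mode at any $s\in\overline{\mathbb C}_+$. A complex $K$ can be made real by using every converter twice. If $V$ is a mode of $K$, then

$$\begin{bmatrix}V\\-jV\end{bmatrix}\ \text{ is a mode of }\ \begin{bmatrix}\Re K&-\Im K\\ \Im K&\Re K\end{bmatrix},\tag{3}$$

and this real symmetric matrix has the same set of eigenvalues as $K$.

A **library** $\mathcal G$ is a compact subset of $\mathcal{RH}_\infty^{m\times m}$, for example a finite list of models. It is *stable on $L$* if every assignment of its members to the nodes, with repetition allowed, gives a stable closed loop. Our benchmark is the **critical strength**

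$$\gamma_*(\mathcal G)=\sup\{\lambda_1(L): L\text{ is physical and }\mathcal G\text{ is not stable on }L\},$$

with $\sup\varnothing=0$.

A **shell certificate** is any rule that receives $\mathcal G$ and $DW(L)$, and accepts only if $\mathcal G$ is stable on every network with that shell. Theorem 4.7 of Huang et al. (2025), read with $\omega=\infty$ included, is an example. Replacing its conditions by a quadratic multiplier shared by all ports gives another, since the network's side of such a condition is unchanged by orthogonal similarity of $L$.

A certificate has **loss at most $F$ at $\kappa$** if it accepts every pair $(\mathcal G,L)$ for which $L$ has condition number $\kappa$ and $\lambda_1>F\gamma_*(\mathcal G)$. Throughout, $\kappa>1$ and

$$c=\frac{\lambda_N+\lambda_1}{2},\qquad r=\frac{\lambda_N-\lambda_1}{2},\qquad \rho=\sqrt{2m-1}.$$

## 4. Limits of Geometric Stability Conditions

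We first identify the best test that uses only $c$ and $r$. We then bound its loss, and construct converters on which no shell certificate improves the bound.

### 4.1 Scaled $x$-$z$ Graph Separation

We say that $\mathcal G$ satisfies the **scaled $x$-$z$ condition** if

1) it is stable on the one-node network $L=c$, **and**

2) for each $\omega\in[0,\infty]$ there are Hermitian $X\succ0$ and $Y$ such that every $A\in\{G(j\omega):G\in\mathcal G\}$ satisfies

$$(A+cI)^*X(A+cI)-r^2X+j(YA-A^*Y)\succ0.\tag{4}$$

Given $X$ and $Y$, each converter is checked separately. For $X=I$ and $Y=0$, (4) says that $P(A)$ lies above the line $z+2cx+\lambda_1\lambda_N=0$, which carries the upper edge of the polygon $P(-L)$. Taking $X=T^*T$ replaces $A$ by $TAT^{-1}$. Taking $Y$ proportional to $X$ tilts the direction in which the shell is projected.

Some such freedom is necessary. For $k\ge c^2/r$, the constant model $A=\left[\begin{smallmatrix}0&k\\0&0\end{smallmatrix}\right]$ has $\gamma_*=0$. Its gain exceeds $\lambda_1$ and it is not sectorial. Its $x$-$z$ graph is connected, contains the origin, and meets the upper edge of $P(-L)$ because $\underline\sigma(A+cI)\le c^2/k\le r$. Hence the unscaled gain, phase and $x$-$z$ conditions have no finite loss at any $\kappa>1$.

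The matrices $X,Y$ are the $(D,G)$ scalings of Fan et al. (1991). The next lemma adapts the standard losslessness argument (Rantzer, 1996; Meinsma et al., 1997) to a library.

**Lemma 4.1 (Exactness Without Sign Information).** *The scaled $x$-$z$ condition holds if and only if $\mathcal G$ is stable on every network with spectrum in $[c-r,c+r]$. Moreover, if condition 2) fails at $\omega$, then some Hermitian $K$ of order $n\le2m^2+1$ with $\|K-cI\|\le r$ has a mode at $j\omega$, with converters from $\mathcal G$.*

*Proof.* Suppose the condition holds, and let $\|L-cI\|\le r$. Assume there is a mode at $j\omega$, and stack its vectors $v_i$ into $v$. Apply (4) to each $v_i$, sum over $i$, and use (2). The terms in $Y$ cancel because $L\otimes Y$ is Hermitian. What remains is

$$v^*\big[((L-cI)^2-r^2I)\otimes X\big]v>0,$$

which is impossible. Negative frequencies follow by conjugation.

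The same argument applies to $L_t=cI+t(L-cI)$ for $t\in[0,1]$. By the argument principle, the number of right half-plane zeros of $\det(L_t\otimes I+{\rm diag}\{G_i\})$ does not depend on $t$. It is zero at $t=0$ by condition 1). This proves sufficiency.

Condition 1) is clearly necessary. Suppose 2) fails at $\omega$. For $G\in\mathcal G$ and a unit vector $v$, put $u=(G(j\omega)+cI)v$ and form the pair of Hermitian matrices

$$\big(uu^*-r^2vv^*,\ j(uv^*-vu^*)\big).$$

The convex hull $\mathcal C$ of these pairs is compact, in a real space of dimension $2m^2$. If $\mathcal C$ missed the closed cone $\{(M,0):M\preceq0\}$, strict separation would give $X\succeq0$ and $Y$ satisfying (4). Adding a small multiple of $I$ to $X$ would then give condition 2) at $\omega$.

Hence $\mathcal C$ meets this cone. Apply Carathéodory's theorem and absorb the weights into the vectors. This gives $n\le2m^2+1$ converters and vectors $v_i$, not all zero, with $u_i=(G_i(j\omega)+cI)v_i$, such that the matrices $U,V$ with rows $u_i^{\mathsf T},v_i^{\mathsf T}$ satisfy

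$$U^*U\preceq r^2V^*V,\qquad V^*U=U^*V.$$

The map $V\xi\mapsto-U\xi$ is thus well defined and meets the hypotheses of b). Let $\Delta$ be its Hermitian extension. Then $V$ is a mode of $K=cI+\Delta$, and (3) gives a network with spectrum in $[c-r,c+r]$ on which $\mathcal G$ is not stable. $\square$

### 4.2 From Hermitian Matrices to Physical Networks

The matrix $K$ in Lemma 4.1 need not be physical. We remove its signs and phases by replacing each node with $q$ copies. This is a cyclic version of the double cover used by Gremban (1996) and Bilu and Linial (2006). To control the spectrum of the cover, we first alter $K$ on the orthogonal complement of the mode.

**Lemma 4.2 (Physical Realization of a Mode).** *Let $K$ be Hermitian of order $n$, with $\|K-cI\|\le r$ and a mode at $s$. For $\eta\ge0$ and an integer $q\ge3$, put*

$$\mu=c+\eta r,\qquad R=\frac{r\sqrt{2m(1+\eta^2)}}{\cos(\pi/q)}.\tag{5}$$

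*If $\mu>R$, then some physical network with $nq$ nodes and spectrum in $[\mu-R,\mu+R]$ has a mode at the same $s$, using $q$ copies of each converter.*

*Proof.* Let $V$ be the mode and $\Pi$ the orthogonal projection onto its column space. Put

$$T=\mu I-K,\qquad Z=T-(I-\Pi)T(I-\Pi).$$

Then $Z$ is Hermitian and $ZV=TV$. Take an orthonormal basis $f_1,\dots,f_p$ of the column space, so $p\le m$. Let $(x_k,z_k)=(f_k^*Tf_k,\|Tf_k\|^2)\in P(T)$. We have

$$\|Z\|_F^2=2\|T\Pi\|_F^2-\|\Pi T\Pi\|_F^2\le\sum_{k=1}^p(2z_k-x_k^2).$$

Since $\|T-\eta rI\|\le r$, every $(x,z)\in P(T)$ satisfies $z-2\eta rx+\eta^2r^2\le r^2$. Therefore

$$2z-x^2\le2(1+\eta^2)r^2-(x-2\eta r)^2,$$

and it follows that

$$\|Z\|_F\le r\sqrt{2m(1+\eta^2)}.\tag{6}$$

Let $\zeta=e^{2\pi j/q}$. The convex hull of the powers of $\zeta$ contains the disc of radius $\cos(\pi/q)$ about the origin. So we can write

$$Z_{il}=\sum_{a\in\mathbb Z_q}w_{il}(a)\zeta^a,\qquad w_{il}(a)\ge0,\qquad\sum_aw_{il}(a)\le\frac{|Z_{il}|}{\cos(\pi/q)}.$$

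We can also arrange that $w_{li}(a)=w_{il}(-a)$. For $i<l$, take this as the definition of $w_{li}$. For $i=l$, the entry $Z_{ii}$ is real, so we may average $w_{ii}(a)$ and $w_{ii}(-a)$.

Define $W_{(i,a),(l,b)}=w_{il}(b-a)$. This matrix is real, symmetric and entrywise nonnegative. Its $(i,l)$ block is a nonnegative combination of permutation matrices and has norm at most $|Z_{il}|/\cos(\pi/q)$. The squared norm of $W$ is at most the sum of the squared norms of its blocks, so (6) gives $\|W\|\le R$. Thus $\hat L=\mu I-W$ is a physical network with the stated spectrum.

Place converter $G_i$ and voltage $\zeta^av_i$ at node $(i,a)$. Then

$$\sum_{l,b}\hat L_{(i,a),(l,b)}\zeta^bv_l=\zeta^a\Big(\mu v_i-\sum_lZ_{il}v_l\Big)=\zeta^a\sum_lK_{il}v_l=-G_i(s)\zeta^av_i,$$

which is (2) for $\hat L$. $\square$

**Theorem 4.3 (Guaranteed Acceptance).** *Every library with $\gamma_*(\mathcal G)<c-\rho r$ satisfies the scaled $x$-$z$ condition.*

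*Proof.* The one-node network $L=c$ is physical and $c>\gamma_*$, so condition 1) holds. Suppose 2) fails. Apply Lemma 4.2 to the matrix $K$ of Lemma 4.1, with $\eta=1/\rho$. Since $1+\rho^2=2m$,

$$\mu-R=c+\frac r\rho-\frac{2mr}{\rho\cos(\pi/q)}\ \longrightarrow\ c-\rho r\qquad(q\to\infty).$$

For large $q$ we obtain a physical network with gSCR above $\gamma_*$ and a mode in $\overline{\mathbb C}_+$. This contradicts the definition of $\gamma_*$. $\square$

Frobenius estimates like (6) are familiar from the theory of projection constants. For $m=2$ we have $c-\rho r=\lambda_N-\frac{1+\sqrt3}{2}(\lambda_N-\lambda_1)$, and $\frac{1+\sqrt3}{2}$ is the largest projection constant of a two-dimensional complex normed space (see Deręgowska and Lewandowska, 2023). That result is not used here.

### 4.3 An Extremal Family of Converters

Let $\mathcal Q=\{x+jy:|x|\le1,\ |y|\le1\}$. Fix $g>0$, $\gamma\ge0$ and a scalar $h\in\mathcal{RH}_\infty$. For each $k\in\{1,\dots,m\}$, and each $\varepsilon\in\mathbb R^m$ with $k$-th entry $0$ and all other entries $\pm1$, define

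$$G_{k,\varepsilon}(s)=g\big(I-e_kb_{k,\varepsilon}(s)^{\mathsf T}\big)-\gamma I,\qquad b_{k,\varepsilon}(s)=e_k+h(s)\varepsilon,\tag{7}$$

where $e_k$ is the $k$-th coordinate vector. This library has $m2^{m-1}$ members, which is four when $m=2$. For the converter at node $i$ we write $k_i$, $\varepsilon_i$ and $b_i$.

If $|h|\le1$, the matrices $G_{k,\varepsilon}+\gamma I$ are weakly column diagonally dominant. Diagonal dominance is a classical source of decentralized conditions, applied to converters by Stojanović et al. (2026). The disc $|h|\le1$ would only give the constant $\sqrt m$ below. The symmetry of $L$ lets us enlarge the disc to the square $\mathcal Q$, whose corners give $\sqrt{2m-1}$.

**Lemma 4.4 (Stability on Physical Networks).** *If $h(\overline{\mathbb C}_+)\subset\mathcal Q$, then the library (7) has $\gamma_*=\gamma$.*

*Proof.* Let $L$ be physical with $\lambda_1(L)>\gamma$. The matrix

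$$\Omega=g\big(L+(g-\gamma)I\big)^{-1}\tag{8}$$

is symmetric, has $\|\Omega\|<1$, and is entrywise nonnegative by c). Suppose (2) holds with $K=L$ at some $s\in\overline{\mathbb C}_+$, and put $\xi_i=b_i^{\mathsf T}v_i$. Then

$$v_i=\sum_l\Omega_{il}\xi_le_{k_l},\qquad \xi_i=\sum_l\Omega_{il}E_{il}\xi_l,\qquad\text{where }E_{il}=b_i^{\mathsf T}e_{k_l}.$$

Here $E_{il}=1$ if $k_i=k_l$, and $E_{il}=\pm h(s)$ otherwise. Hence $(E_{il}+\overline{E_{li}})/2$ is one of $1$, $\pm\Re h(s)$, $\pm j\Im h(s)$, and has modulus at most one. Multiply the equation for $\xi_i$ by $\overline{\xi_i}$, sum over $i$, and take real parts:

$$\|\xi\|^2=\sum_{i,l}\Omega_{il}\frac{E_{il}+\overline{E_{li}}}2\,\overline{\xi_i}\xi_l\le\sum_{i,l}\Omega_{il}|\xi_i||\xi_l|\le\|\Omega\|\,\|\xi\|^2.$$

Thus $\xi=0$ and $V=0$, which proves $\gamma_*\le\gamma$. If $\gamma>0$, the one-node network $L=\gamma$ with converter $G_{k,\varepsilon}$ has the mode $v_1=e_k$, so equality holds. $\square$

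**Lemma 4.5 (Destabilizing Network).** *Let $d=c-\gamma$, $s_0\in\overline{\mathbb C}_+$, and $\nu=\sqrt{1+(m-1)|h(s_0)|^2}$. Suppose that $r<d<\nu r$ and*

$$g=\frac{d^2-r^2}{\nu r-d}.\tag{9}$$

*Then some network with set of eigenvalues $\{c-r,c+r\}$ has a mode at $s_0$, with converters from (7). It has $m2^m$ nodes, or $m2^{m-1}$ nodes if $h(s_0)$ is real.*

*Proof.* Use each member of (7) once. Let $A$ and $D$ be the matrices with rows $e_{k_i}^{\mathsf T}$ and $\varepsilon_i^{\mathsf T}$. Summing over the signs gives

$$A^{\mathsf T}A=2^{m-1}I,\qquad A^{\mathsf T}D=0,\qquad D^{\mathsf T}D=(m-1)2^{m-1}I.$$

Put $C=A+\overline{h(s_0)}D/(1+\nu)$, and let $\Pi$ be the orthogonal projection onto its column space. We have $C^*A=2^{m-1}I$ and $C^*C=2^{m-1}\frac{2\nu}{1+\nu}I$, so

$$\Pi A=\frac{1+\nu}{2\nu}\,C.$$

The $i$-th row of $A$ times $b_i(s_0)$ equals $1$. The $i$-th row of $C$ times $b_i(s_0)$ equals $1+(\nu^2-1)/(1+\nu)=\nu$.

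Define $K=(c-r)\Pi+(c+r)(I-\Pi)$. Both eigenvalues occur, since $\Pi$ has rank $m<m2^{m-1}$. With $p_\pm=g/(g+d\mp r)$, set

$$V=g\big(K+(g-\gamma)I\big)^{-1}A=p_-A+(p_+-p_-)\Pi A.$$

Its rows satisfy

$$b_i(s_0)^{\mathsf T}v_i=p_-+(p_+-p_-)\frac{1+\nu}2=\frac{g(g+d+\nu r)}{(g+d)^2-r^2}=1,$$

where the last step is (9). Consequently

$$\sum_lK_{il}v_l+(g-\gamma)v_i=ge_{k_i}=ge_{k_i}b_i(s_0)^{\mathsf T}v_i,$$

which is (2). If $h(s_0)$ is real, so is $K$. Otherwise apply (3). $\square$

**Theorem 4.6 (Forced Rejection).** *Let $\gamma\ge0$ and $c-\rho r<\gamma<c-r$. There is a finite library with $\gamma_*=\gamma$, and a network with set of eigenvalues $\{c-r,c+r\}$, on which some assignment gives a well-posed closed loop with a pole in the open right half-plane.*

*Proof.* We have $r<d<\rho r$. Choose $t\in(1,\sqrt2)$ so that $\nu=\sqrt{1+(m-1)t^2}$ satisfies $\nu r>d$.

Let $\psi$ be the conformal map of the unit disc onto the interior of $\mathcal Q$ with $\psi(0)=0$ and $\psi'(0)>0$. By uniqueness, its Taylor coefficients are real. Choose $w_0$ with $|\psi(w_0)|>t$, and $\alpha$ with $|w_0|<\alpha<1$. On the closed disc, $\psi(\alpha w)$ takes values in a compact subset of the interior of $\mathcal Q$, and its Taylor polynomials converge uniformly. So one of them, $p$, maps the closed disc into $\mathcal Q$ and has $p(0)=0$ and $|p(w_0/\alpha)|>t$.

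Put $h(s)=p\big(\frac{1-s}{1+s}\big)$. Then $h\in\mathcal{RH}_\infty$ and $h(\overline{\mathbb C}_+)\subset\mathcal Q$. By continuity, $|h(s_0)|=t$ for some $s_0$ with $\Re s_0>0$. Choose $g$ by (9). Lemma 4.4 gives $\gamma_*=\gamma$, and Lemma 4.5 gives a network $L$ with a mode at $s_0$.

It remains to check well-posedness. The matrix $G_{k,\varepsilon}(s)+cI$ is unitarily similar to

$$\begin{bmatrix}d&g\sqrt{m-1}\,|h(s)|\\0&g+d\end{bmatrix}\oplus(g+d)I_{m-2}.$$

The singular values of the first block have product $d(g+d)$ and difference $g\sqrt{1+(m-1)|h(s)|^2}$. Equation (9) reads $r(r+g\nu)=d(g+d)$, so the smaller one exceeds $r$ exactly when $|h(s)|<t$. Since $h(\infty)$ is real, $|h(\infty)|\le1<t$. As $\|L-cI\|=r$, there is no mode at $\infty$. The loop is therefore well posed, and $s_0$ is a pole. $\square$

### 4.4 Sharp Limit of Shell Certificates

**Theorem 4.7 (Optimal Loss).** *Let $m\ge2$, $\rho=\sqrt{2m-1}$ and $\kappa_m=(\rho+1)/(\rho-1)$.*

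1) *For $1<\kappa<\kappa_m$, the smallest loss of a shell certificate, over all libraries, is*

$$F_m(\kappa)=\frac{2}{(\rho+1)-(\rho-1)\kappa},$$

*and the scaled $x$-$z$ condition attains it.*

2) *For $\kappa\ge\kappa_m$, no shell certificate has finite loss.*

3) *For $\kappa>\kappa_m$ and any prescribed $\lambda_1>0$, there is a finite library that is stable on all physical networks, yet is rejected by every shell certificate on a connected physical network with gSCR $\lambda_1$ and condition number $\kappa$.*

*Proof.* Note that

$$c-\rho r=\tfrac12\lambda_1\big[(\rho+1)-(\rho-1)\kappa\big].$$

This equals $\lambda_1/F_m(\kappa)$ for $\kappa<\kappa_m$ and is nonpositive otherwise. The scaled $x$-$z$ condition is a shell certificate by Lemma 4.1. For $\kappa<\kappa_m$, its loss is at most $F_m(\kappa)$ by Theorem 4.3.

For the lower bounds, take any finite $F\ge1$, with $F<F_m(\kappa)$ in case 1). Choose $\gamma$ with

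$$\max\{0,c-\rho r\}<\gamma<\lambda_1/F.$$

The library of Theorem 4.6 has $\lambda_1>F\gamma_*$. It is not stable on a network with set of eigenvalues $\{\lambda_1,\lambda_N\}$, so every shell certificate rejects that shell. This proves 1) and 2).

In case 3), Theorem 4.6 applies with $\gamma=0$. By a), the rejected shell is also the shell of the connected physical network

$$L=\lambda_NI-\frac{\lambda_N-\lambda_1}{N}\mathbf 1\mathbf 1^{\mathsf T}.\tag{10}$$

This completes the proof. $\square$

The network (10) describes converters on identical feeders that share one collector bus. It can carry exactly the same converters as the unstable system of Theorem 4.6. The lower bounds therefore also hold for centralized tests that know the whole matrix ${\rm diag}\{G_i(s)\}$ but only the shell of the network. A test can avoid them only by using more about the network, as Lemma 4.4 does, or by restricting the converter models.

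Lemma 4.2 also limits what a test can gain if it knows the signs and both ends of the spectrum. Suppose $\mathcal G$ is stable on all physical networks with spectrum in $[c-R_0,c+R_0]$, where $0<R_0<c$. Repeating the proof of Theorem 4.3 with $\eta=0$ shows that the scaled $x$-$z$ condition holds for every $r<R_0/\sqrt{2m}$. So at a fixed center $c$, sign information widens the admissible spectral interval by a factor of at most $\sqrt{2m}$. Theorem 4.6 shows that factors arbitrarily close to $\sqrt{2m-1}$ occur. We do not determine this second constant exactly.

## 5. Applications in Power Systems

For converters, Theorem 4.7 gives

$$\kappa_2=2+\sqrt3\approx3.73,\qquad F_2(\kappa)=\frac{1+\sqrt3}{2+\sqrt3-\kappa}.$$

| $\kappa$ | 1.5 | 2 | 3 | 3.5 | $\ge2+\sqrt3$ |
|---|---|---|---|---|---|
| Optimal loss | 1.22 | 1.58 | 3.73 | 11.8 | $\infty$ |

The threshold can be read from the plots in Huang et al. (2025). The parabola $z=ax^2$ that bounds their network trajectory is the envelope of the upper edges of the polygons $P(-L/\tau)$, so $a=(1+\kappa)^2/(4\kappa)$. A finite loss is achievable exactly when $a<3/2$.

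### 5.1 Case Study of a Four-Converter System

The following instance of (7) can be checked by hand. Let $\gamma=0$, $g=22$ and $h(s)=(1-s)/(1+s)$, so that

$$G_{1,2}=22\begin{bmatrix}0&\mp h\\0&1\end{bmatrix},\qquad G_{3,4}=22\begin{bmatrix}1&0\\\mp h&0\end{bmatrix}.$$

By Lemma 4.4, any number of these first-order converters is stable on any physical network, however weak. In particular, they are stable on the collector network $L_{\rm p}=11I_4-\frac52\mathbf 1\mathbf 1^{\mathsf T}$, whose eigenvalues are $1$ and $11$. Now consider

$$L_{\rm s}=\begin{bmatrix}6&-4&-3&0\\-4&6&0&3\\-3&0&6&-4\\0&3&-4&6\end{bmatrix},\qquad V=\begin{bmatrix}32&3\\32&-3\\3&32\\-3&32\end{bmatrix},\qquad L_{\rm s}V=\begin{bmatrix}55&-66\\55&66\\-66&55\\66&55\end{bmatrix}.$$

The matrix $L_{\rm s}$ is a ring in which one coupling has the nonphysical sign. Since $(L_{\rm s}-6I)^2=25I$, it has the same DW shell as $L_{\rm p}$. At $s=1/11$ we have $h=5/6$, and $-G_iv_i$ is the $i$-th row of $L_{\rm s}V$. The loop on $L_{\rm s}$ is therefore unstable, and no shell certificate accepts the stable system on $L_{\rm p}$.

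### 5.2 Case Study with Unrestricted Angles

The library (7) fixes the converters' steady-state angles. If the angles are unrestricted, the library must be closed under $G\mapsto e^{J\theta}Ge^{-J\theta}$, where $e^{J\theta}$ is the planar rotation by $\theta$. Theorem 4.3 still applies to such libraries. The lower bound persists with a smaller constant.

**Lemma 5.1 (Unrestricted Angles).** *Let $m=2$, $\gamma\ge0$ and $c-\sqrt2\,r<\gamma<c-r$. Some library closed under rotations has $\gamma_*\le\gamma$ and is not stable on a four-node network with set of eigenvalues $\{c-r,c+r\}$.*

*Proof.* Put $w=(1-s)/(1+s)$, $f_\pm=(1\mp jw)^2/4$, and

$$M_1=\begin{bmatrix}f_+&f_+\\f_-&f_-\end{bmatrix},\qquad M_2=\begin{bmatrix}f_-&f_-\\f_+&f_+\end{bmatrix},\qquad T=\frac1{\sqrt2}\begin{bmatrix}1&j\\1&-j\end{bmatrix}.$$

Take all rotations of the two models $g(I-T^*M_kT)-\gamma I$, with $g$ given by (9) for $\nu=\sqrt2$. They are real-rational because conjugating coefficients exchanges $f_+$ and $f_-$ and exchanges the rows of $T$. In the coordinates $Tv$, a rotation multiplies the off-diagonal entries of $M_k$ by $e^{\pm2j\theta}$.

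On $\overline{\mathbb C}_+$ we have $|f_+|+|f_-|=(1+|w|^2)/2\le1$, so every rotated $M_k$ is a contraction in the $\ell^1$ norm. On a physical network with gSCR above $\gamma$, equations (2) and (8) give

$$\|Tv_i\|_1\le\sum_l\Omega_{il}\|Tv_l\|_1 .$$

Since $\|\Omega\|<1$, this forces $V=0$. Thus $\gamma_*\le\gamma$.

At $s=-j$ we have $f_+=1$ and $f_-=0$. In the coordinates $Tv$, the angles $0$ and $\pi/2$ then give exactly the four matrices (7) with $h=1$. Lemma 4.5 supplies a four-node network with a mode at this point. $\square$

By the argument of Theorem 4.7, no shell certificate has finite loss on libraries closed under rotations once $\kappa\ge3+2\sqrt2$. For this subclass the critical condition number lies between $2+\sqrt3$ and $3+2\sqrt2$, and we leave its value open.

## 6. Conclusions

This paper determines the worst-case loss of stability certificates that know the network only through its DW shell, for a uniform R/X ratio and arbitrary stable converter models. Adding $(D,G)$ scalings to $x$-$z$ graph separation attains the optimal loss. For converters, that loss is finite exactly when the condition number is below $2+\sqrt3$. Further improvement in the worst case requires more network information, such as the signs of the line susceptances, or a narrower class of models. The exact constants for unrestricted angles and for specific grid-following and grid-forming controllers remain open.
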